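# LOCATING THE LEAST 2-NORM SOLUTION IS P-COMPLETE FOR BANDED 0–1 ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much harder it is to locate the least 2-norm solution of a linear program than to find some optimal solution. The basic result is an exact simulation theorem: every computation by additions, subtractions and absolute values is reproduced, on all real inputs and up to a known factor, by the least 2-norm flow in an unweighted directed graph. It follows that deciding whether an entry of the least 2-norm solution is positive is P-complete for assignment problems with costs 0 and 1 whose zero costs lie in a band of constant width. For the same problems, an optimal solution and polynomially many digits of the limit of the classical central path can be computed in randomized polylogarithmic parallel time. Unless NC = P, no NC algorithm always reduces an error $\varepsilon$ in the least 2-norm solution to $\varepsilon^{1+\delta}$, for any fixed $\delta>0$. We also prove an unconditional bound in an algebraic model that covers Newton-type path-following methods. On a one-parameter family of flow problems with $n$ nodes, $k$ digits require $\Omega(k/\log n)$ iterations for $k$ up to a constant multiple of $n$, while the gradient method needs only $O(k)$.

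**Key words.** Linear programming, least 2-norm solution, assignment problem, P-completeness, rate of convergence, Tikhonov regularization.

**AMS subject classifications.** 90C05, 90C20, 90C35, 68Q17

## 1. Introduction.

We are concerned with the linear program

$$\min\{c^Tx:\ Ax=b,\ x\ge 0\}. \tag{1.1}$$

Whenever (1.1) is solvable, exactly one of its optimal points is closest to the origin. This point is the least 2-norm solution. The classical way to reach it is Tikhonov regularization [28], which replaces (1.1) by

$$\min\{c^Tx+\mu\|x\|_2^2:\ Ax=b,\ x\ge 0\},\qquad \mu>0. \tag{1.2}$$

Mangasarian and Meyer [19] proved that (1.2) returns the least 2-norm solution once $\mu$ is below a positive threshold. Methods built on this fact and on related dual equations were given by Mangasarian [18], Smith and Wolkowicz [26], and Kanzow, Qi and Qi [10]. For networks, (1.2) is now studied as quadratically regularized optimal transport [4].

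Zhao and Li [31] brought the problem into the framework of path-following methods. The classical central path ends at the analytic center of the optimal face [30], whereas their regularized central path ends at the least 2-norm solution. They closed their paper by asking for the rate of convergence of their method, for a superlinearly convergent variant, and for a polynomial-time algorithm. The underlying issue is whether the least 2-norm solution can be reached as cheaply as the solution delivered by the classical path.

For sequential running time, this issue is well understood. Convex quadratic programming is solvable in polynomial time [15]. Strongly polynomial algorithms for separable convex quadratic objectives were found by Végh [29] for networks and by Cui, Li and Miao [1] for all matrices with small integer entries. Superlinear convergence is available in the limit, even without strict complementarity [27], and Newton methods are effective in practice for projecting onto the doubly stochastic matrices [16]. These results do not say when the fast phase begins, or how many of the steps must be performed one after another.

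The latter is a question about parallel time. Recall that NC consists of the problems solvable in polylogarithmic time with polynomially many processors, and that RNC is its randomized version. A P-complete problem lies in NC only if NC = P; see [7]. General linear programming is P-complete [3], and so is the maximum flow problem with exponentially large capacities [6]. In contrast, assignment and flow problems with polynomially bounded integer data are in RNC [12, 21]. They are therefore the natural place to look for a gap between finding a solution and finding the least 2-norm solution.

This paper shows that such a gap exists unless P $\subseteq$ RNC. The results are as follows.

(i) Least 2-norm flows in unweighted directed graphs execute layered piecewise linear programs exactly, with a graph of linear size and a loss of a factor 6 per layer (Theorem 2.1).

(ii) Deciding whether an entry of the least 2-norm solution is positive is P-complete for assignment problems with 0–1 costs whose zero costs lie in a band of constant width. On this class, a single superlinear step from an arbitrary approximation is not in NC unless NC = P (Theorem 4.1).

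(iii) For $n\times n$ assignment problems with 0–1 costs, $k$ digits of the least 2-norm solution can be found in randomized parallel time $k\,\mathrm{polylog}(nk)$, and $O(d\log S)$ digits evaluate any Boolean circuit of size $S$ and depth $d$. For the analytic center, time $\mathrm{polylog}(nk)$ suffices (Theorem 5.1).

(iv) Consider methods whose iterations choose among polynomially many rational maps of polynomial degree. On a one-parameter family of flow problems with $n$ nodes, no such method beats the gradient method by more than a factor $O(\log n)$ over the first $\Theta(n)$ digits (Theorem 6.1). This result needs no complexity hypothesis.

The interpretation of quadratic flows as circuits of resistors and diodes goes back to Dennis [2]. The work closest to (i) is that of Scellier and Mishra [24], who approximate neural networks by circuits of resistors, diodes and amplified sources. They represent signs by doubling nodes, as we do. They make the influence of each layer on the preceding one small by letting the conductances fall steeply, so their simulation is exact only in a limit. Here all arcs are identical, and this influence is made exactly linear and then compensated. The principle is that of the constant-resistance networks of filter design [32]. Exact representations of piecewise affine maps are known for parametric linear programs with general matrices [8]. We also borrow the simulation of Turing machines by piecewise linear maps [14, 25] and Mulmuley's idea of deriving algebraic lower bounds from one-parameter families [20]. The upper bounds in (iii) combine known tools. To our knowledge, (i) and the lower bounds are new.

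Section 2 contains the simulation theorem, and Section 3 transfers it to assignment problems. Results (ii), (iii) and (iv) are proved in Sections 4, 5 and 6. Section 7 gives an application to the trajectory of (1.2), and Section 8 concludes.

We write $e$ for a vector of ones and $x_+$ for the componentwise positive part of $x$. Matrices of unknowns are treated as vectors, so $\|X\|_\infty$ is the largest absolute value of an entry. To compute *$k$ digits* of a vector means to approximate it within $2^{-k}$ in this norm. Directed graphs may have parallel arcs. Parallel algorithms use polynomially many processors, and P-completeness refers to logarithmic-space reductions.

## 2. Networks that compute.

All optimal solutions in our constructions are certified by the following standard condition; compare [18, 26].

**LEMMA 2.1.** *If $x=(A^T\pi-g)_+$ and $Ax=b$, then $x$ is the unique minimizer of $g^Ty+\frac12\|y\|_2^2$ subject to $Ay=b$, $y\ge0$.*

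*Proof.* The vector $s=x+g-A^T\pi$ is nonnegative and orthogonal to $x$. For every feasible $y$ we thus have $(x+g)^T(y-x)=s^T(y-x)=s^Ty\ge0$. The objective is strictly convex and has gradient $x+g$ at $x$. □

Let $N$ be the incidence matrix of a directed graph, so that $(Nx)_i$ is the net outflow at node $i$. The *least 2-norm flow* with supply $b$ is the least 2-norm solution of (1.1) with $A=N$ and $c=0$. By Lemma 2.1, a feasible flow is this solution if there are node potentials $\pi$ such that each arc $i\to j$ carries $(\pi_i-\pi_j)_+$.

**DEFINITION 2.1.** *A program $\Pi$ consists of registers arranged in layers $0,\dots,d$. Each register $v$ has a value $z_v=z_v(t)$. The registers $u_1,\dots,u_p$ of layer 0 hold the inputs $t_1,\dots,t_p\in R$. Every other register is defined by one of the instructions*

$$z_v=\sigma z_u\ \text{(copy)},\qquad z_v=|z_u|\ \text{(modulus)},\qquad z_v=z_u+\sigma z_{u'}\ \text{(sum)},$$

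*where $\sigma\in\{1,-1\}$ and $u\ne u'$ belong to the preceding layer. Each register is an operand of at most two instructions. The depth of $\Pi$ is $d$, its size is the number of registers, and its width is the largest number of registers in a layer.*

An *expression* is a function obtained from $t_1,\dots,t_p$ by taking rational linear combinations and absolute values. Since

$$2\max\{a,b\}=a+b+|a-b|,\qquad 2\min\{a,b\}=a+b-|a-b|, \tag{2.1}$$

expressions are closed under maxima, minima and positive parts.

**LEMMA 2.2.** *For any expressions $f_1,\dots,f_q$ there are a positive integer $\kappa$ and a program whose last layer holds exactly $\kappa f_1,\dots,\kappa f_q$.*

*Proof.* Clear denominators, using $\kappa|f|=|\kappa f|$. Write integer multiples as repeated sums and write $0$ as $t_1-t_1$. Each $\kappa f_j$ becomes a formula in $+$, $-$ and $|\cdot|$. Supply the leaves of these formulas through binary trees of copies, and insert further copies to align the layers. □

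We now turn a program into a graph. A *link of multiplicity $a$* between nodes $i$ and $j$ consists of $a$ arcs in each direction. Under the flow $(N^T\pi)_+$, its net flow from $i$ to $j$ is $a(\pi_i-\pi_j)$.

**CONSTRUCTION 2.1** (the graph $D(\Pi)$):

*Step 1.* (Nodes) For each sum $z_v=z_u+\sigma z_{u'}$, add to the same layer a *twin* register $\tilde v$ with $z_{\tilde v}=z_u-\sigma z_{u'}$. Twins are not used as operands. Give every register $v$, twins included, two nodes $v^+$ and $v^-$.

*Step 2.* (Instructions) Add the following arcs.

- For a copy, join $u^{\sigma\epsilon}$ and $v^\epsilon$ by a link of multiplicity 24, for both signs $\epsilon$.
- For a modulus, add 24 arcs of each of the types $u^+\to v^+$, $u^-\to v^+$, $v^-\to u^+$ and $v^-\to u^-$.
- For a sum, join $v^\epsilon$ to each of $u^\epsilon$ and $(u')^{\sigma\epsilon}$ by a link of multiplicity 30, for both signs $\epsilon$. Do the same for the twin, with $-\sigma$ in place of $\sigma$.

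*Step 3.* (Shunts) Let the *load* $\ell_v$ be 20 times the number of copies and moduli of $\Pi$ that use $v$, plus 50 times the number of sums of $\Pi$ that use $v$. A sum and its twin count once. Join $v^+$ and $v^-$ by a link of multiplicity $60-\ell_v/2$, called the *shunt* of $v$. Since $\ell_v\le100$, this multiplicity is an integer between 10 and 60.

*Step 4.* (Supplies) Let $b(t)$ be $t_i$ at $u_i^+$, $-t_i$ at $u_i^-$, and zero elsewhere.

If $\Pi$ has size $S$ and width $w$, then $D(\Pi)$ has at most $4S$ nodes, with at most $4w$ in each layer. Arcs join equal or consecutive layers. A node meets at most 120 arcs of its own instruction, 240 arcs of later instructions and 120 arcs of its shunt, so its degree is at most 480. The construction is local and runs in logarithmic space.

**THEOREM 2.1.** *Let $\Pi$ be a program and let $t\in R^p$. For each register $v$ in layer $j$, put*

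$$P_v=\frac{z_v(t)}{120\cdot6^j},\qquad \pi(v^\pm)=\pm P_v. \tag{2.2}$$

*Then $x(t)=(N^T\pi)_+$ is the least 2-norm flow in $D(\Pi)$ with supply $b(t)$. In particular, each arc $v^+\to v^-$ carries $z_v(t)_+/(60\cdot6^j)$, and each arc $v^-\to v^+$ carries $(-z_v(t))_+/(60\cdot6^j)$.*

*Proof.* By Lemma 2.1, it suffices to show that $Nx(t)=b(t)$. We say that a set of arcs *draws* $\alpha$ from a register $u$ if its net outflow is $\alpha$ at $u^+$ and $-\alpha$ at $u^-$. It *delivers* $\alpha$ if it draws $-\alpha$. We examine the three instructions in turn.

*Case 1: copy.* Here $P_v=\sigma P_u/6$. The links deliver $24(\sigma P_u-P_v)=120P_v$ to $v$ and draw $24(P_u-\sigma P_v)=20P_u$ from $u$.

*Case 2: modulus.* Here $P_v=|P_u|/6$. If $P_u\ge0$, only the bundles $u^+\to v^+$ and $v^-\to u^-$ can carry flow. If $P_u<0$, only the bundles $u^-\to v^+$ and $v^-\to u^+$ do. In both situations each of the two bundles carries $24(|P_u|-P_v)=20|P_u|$. Hence the arcs deliver $120P_v$ to $v$ and draw $20P_u$ from $u$.

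*Case 3: sum.* Here $6P_v=P_u+\sigma P_{u'}$ and $6P_{\tilde v}=P_u-\sigma P_{u'}$. The links deliver

$$30(P_u-P_v)+30(\sigma P_{u'}-P_v)=120P_v$$

to $v$, and likewise $120P_{\tilde v}$ to $\tilde v$. Together, the links of $v$ and $\tilde v$ draw

$$60P_u-30(P_v+P_{\tilde v})=50P_u,\qquad 60P_{u'}-30\sigma(P_v-P_{\tilde v})=50P_{u'}$$

from $u$ and $u'$, respectively.

Thus the instructions that use a register $v$ draw $\ell_vP_v$ from it. Its shunt draws $(60-\ell_v/2)\cdot2P_v$, so the total drawn is $120P_v$. If $v$ is not an input, this is exactly the amount delivered by its own instruction. If $v=u_i$, it equals $t_i$. □

*Remark 2.1.* For the program $z_v=|z_u|$ and $t=1$, the 50 arcs $u^+\to u^-$ carry $5/6$ of the unit flow. The remaining $1/6$ travels along $u^+\to v^+\to v^-\to u^-$. For $t=-1$, the nodes $u^+$ and $u^-$ exchange roles and the flow through the shunt of $v$ is unchanged. The twins are needed because a single sum would draw from $u$ an amount that depends on $z_{u'}$. Their effect is that of the parallelogram law $(a+b)^2+(a-b)^2=2a^2+2b^2$.

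We will also use a direct consequence of (2.2) and Definition 2.1:

$$\max_{v\text{ in layer }j}|P_v|\le\frac13\max_{u\text{ in layer }j-1}|P_u|. \tag{2.3}$$

**COROLLARY 2.1.** *Let $\mathcal K\subseteq R^p$ be a closed convex cone with nonempty interior. Let $f:\mathcal K\to R^q$ be continuous and agree at each point with one of finitely many rational linear maps. Then there are a graph $D(\Pi)$, arcs $a_j,a_j'$ and a constant $\gamma>0$ such that*

$$x_{a_j}(t)-x_{a_j'}(t)=\gamma f_j(t)\quad\text{for all }t\in\mathcal K,\ j=1,\dots,q.$$

*Proof.* A continuous piecewise linear function on a convex domain is a maximum of minima of its linear pieces [23]. Hence each $f_j$ agrees on $\mathcal K$ with an expression. Apply Lemma 2.2 and Theorem 2.1. □

## 3. Assignment problems.

Call an $n\times n$ 0–1 matrix $H$ *admissible* if its support contains that of a permutation matrix. Its *bandwidth* is the largest $|r-s|$ with $H_{rs}=1$. We denote by $X(H)$ the least 2-norm solution of the assignment problem

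$$\min\Big\{\sum_{r,s}(1-H_{rs})X_{rs}:\ Xe=e,\ X^Te=e,\ X\ge0\Big\}. \tag{3.1}$$

For admissible $H$, the optimal solutions of (3.1) are the doubly stochastic matrices that vanish wherever $H$ does. Let $\Lambda$ be the least common multiple of $1,\dots,961$. We make no attempt to reduce this absolute constant.

**THEOREM 3.1.** *Let $\Pi$ be a program with one input, size $S$ and width $w$, and let $v$ be a register in layer $j$. One can construct in logarithmic space an admissible matrix $H$ of order $O(S)$ and bandwidth $O(w)$, and a position $(r,s)$, such that the following hold:*

*(i) $X(H)_{rs}=z_v(1)_+/(60\Lambda\,6^j)$.*

*(ii) $X(H)$ solves the regularized problem (1.2) for (3.1) for every $\mu\in(0,1/2]$. In particular, it is the doubly stochastic matrix nearest to $H$.*

*Proof.* Take $x$, $\pi$ and $b$ from Theorem 2.1 with $t=1$. By (2.3), $\|\pi\|_\infty\le1/120$, and so $0\le x_a\le1/60$ for every arc $a$. We proceed in three steps.

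*Step 1: a transportation problem.* Replace each arc $a:i\to i'$ by an undirected path $i,a_1,a_2,a_3,i'$ with three new vertices. The resulting graph $G$ is simple and bipartite, with the vertices $a_1,a_3$ on one side. Give the four edges of the path the weights

$$1-x_a,\qquad x_a,\qquad 1-x_a,\qquad 2+x_a, \tag{3.2}$$

in this order, and denote the weight of an edge $\alpha\beta$ by $y_{\alpha\beta}$. The total weights at the vertices are

$$m(a_1)=m(a_2)=1,\qquad m(a_3)=3,\qquad m(i)=\deg^{\rm out}(i)+2\deg^{\rm in}(i)-b_i.$$

These are integers between 1 and 961, and they can be read from the graph without knowing $x$. Define

$$\rho(i)=1-4\pi_i,\quad \rho(a_1)=4\pi_i-x_a,\quad \rho(a_2)=-2x_a-4\pi_{i'},\quad \rho(a_3)=1+x_a+4\pi_{i'}.$$

On the first, third and fourth edges, the sum of $\rho$ over the two ends is the weight in (3.2). On the second edge it is $4(\pi_i-\pi_{i'})-3x_a$. This equals $x_a$ if $\pi_i\ge\pi_{i'}$. Otherwise it is negative and $x_a=0$. Hence

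$$y_{\alpha\beta}=(\rho(\alpha)+\rho(\beta))_+\ \text{ on every edge of }G. \tag{3.3}$$

Note also that $\rho<2$ everywhere.

*Step 2: unit marginals.* Replace each vertex $\alpha$ by a class of $\Lambda m(\alpha)$ vertices. For each edge $\alpha\beta$, divide the class of $\alpha$ into $m(\alpha)m(\beta)$ groups of size $\Lambda/m(\beta)$. Divide the class of $\beta$ into equally many groups of size $\Lambda/m(\alpha)$. Join corresponding groups completely, and give each new edge the weight $y_{\alpha\beta}/\Lambda$.

A member of the class of $\alpha$ has $\Lambda/m(\alpha)$ neighbors in each adjacent class. Its total weight is therefore $\sum_\beta y_{\alpha\beta}/m(\alpha)=1$. It follows that the two sides have the same number $n=O(S)$ of vertices and that the weights form a doubly stochastic matrix $X$.

Let $H$ be the biadjacency matrix of the new graph. It is admissible by Birkhoff's theorem, and it is obtained from $D(\Pi)$ by local replacements of bounded size. Give each member of the class of $\alpha$ the multiplier $\rho(\alpha)/\Lambda$. By (3.3) and Lemma 2.1, applied to the variables in the support of $H$, we have $X=X(H)$. For (i), take an arc $a:v^+\to v^-$ and let $(r,s)$ be an edge between the classes of $a_1$ and $a_2$.

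The sum of any two multipliers is less than $4/\Lambda<1$. Hence Lemma 2.1 also applies to all $n^2$ variables, with $g_{rs}=(1-H_{rs})/(2\mu)$ and $\mu\le1/2$. For $\mu=1/2$, the objective of (1.2) differs from $\frac12\|X-H\|_2^2$ by a constant on the feasible set. This proves (ii).

*Step 3: the bandwidth.* Assign $a_1,a_2,a_3$ to the layer of the tail of $a$, and order rows and columns by layer. Each layer has at most $W=O(w)$ vertices, and edges join equal or consecutive layers. Since $X$ is doubly stochastic, the number of rows in layers $0,\dots,j$ is at most the number of columns in layers $0,\dots,j+1$, and symmetrically. Thus the numbers of rows and of columns in layers $0,\dots,j$ differ by at most $W$. The bandwidth is therefore at most $3W$. □

## 4. P-completeness.

We can now prove the main hardness result. By Theorem 3.1(ii), it concerns instances for which an exact regularization parameter is known in advance.

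**THEOREM 4.1.** *There is a constant $w_0$ such that the following hold for the class $\mathcal H$ of admissible matrices of bandwidth at most $w_0$:*

*(i) Given $H\in\mathcal H$ and a position $(r,s)$, it is P-complete to decide whether $X(H)_{rs}>0$. The same is true with the doubly stochastic matrix nearest to $H$ in place of $X(H)$.*

*(ii) Fix $\delta>0$ and $\gamma\ge0$. Suppose that an NC algorithm, given $H\in\mathcal H$ of order $n$, a rational $\varepsilon\in(0,1)$ and a rational matrix $X^0$ with $\|X^0-X(H)\|_\infty\le\varepsilon$, always returns $X^1$ with*

$$\|X^1-X(H)\|_\infty\le n^\gamma\varepsilon^{1+\delta}.$$

*Then NC = P.*

*Proof.* Both problems in (i) are in P, since rational convex quadratic programs can be solved exactly in polynomial time [15].

For hardness, fix a one-tape Turing machine that decides a P-complete language in polynomial time. Let its states be $0,\dots,Q$, with initial state 0 and accepting halting state $Q\ge1$. Let its symbols be $0,\dots,g-1$, where 0 is the blank. As in [14, 25], we store each half of the tape in one number. A string $a_1a_2\cdots$ is encoded by

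$$y=\sum_{j\ge1}a_j(2g)^{-j}\in[0,1/2).$$

Then $2gy-a_1$ encodes $a_2a_3\cdots$, so $a_1\le2gy<a_1+1/2$. Consequently $a_1=\operatorname{top}(y)$, where

$$\operatorname{top}(y)=\sum_{j=1}^{g-1}\min\{1,\,(2(2gy-j)+1)_+\}.$$

A configuration is a triple $(q,\xi,\eta)$. Here $q$ is the state, $\xi$ encodes the tape to the left of the head, read outward, and $\eta$ encodes the tape from the head to the right. Suppose that in state $q_0$, on reading $a$, the machine writes $a'$ and enters state $q'$. Define

$$F_{q_0,a}=\Big(q',\ \frac{a'+\xi}{2g},\ 2g\eta-a\Big)$$

if the head moves right, and

$$F_{q_0,a}=\Big(q',\ 2g\xi-\operatorname{top}(\xi),\ \frac{\operatorname{top}(\xi)+\eta}{2g}+\frac{a'-a}{4g^2}\Big)$$

if it moves left. For a halting state put $F_{q_0,a}=(q_0,\xi,\eta)$. With the minimum taken componentwise, let

$$F=\sum_{q_0,a}\min\Big\{(F_{q_0,a})_+,\ Q\big(1-|q-q_0|-|\operatorname{top}(\eta)-a|\big)_+e\Big\}.$$

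At a configuration, every term vanishes except the one for the current state and symbol. That term equals $F_{q_0,a}$, whose components then lie in $[0,Q]$. Thus $F$ performs one step of the machine.

Introduce a fourth variable $h$, multiply every additive constant in $F$ by $h$, and carry $h$ along. This gives four expressions that send $h\cdot(1,q,\xi,\eta)$ to $h\cdot(1,F(q,\xi,\eta))$ for every $h>0$. By Lemma 2.2, a fixed program computes a positive integer multiple of them. In the same way there are fixed programs for

$$h\mapsto(h,0,0,0),\qquad (h,q,\xi,\eta)\mapsto\Big(h,q,\xi,\frac{ah+\eta}{2g}\Big),\qquad (h,q,\xi,\eta)\mapsto(q-(Q-1)h)_+.$$

These start the computation, load a symbol $a$, and test for acceptance.

Given a word, concatenate the starting program, the loading programs for its symbols in reverse order, as many step programs as the polynomial time bound requires, and the test. This can be done in logarithmic space. The resulting program $\Pi$ has constant width and polynomial depth $d$. On input 1, its output is a positive integer if the word is accepted and is zero otherwise. Theorem 3.1 now gives (i).

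To prove (ii), place $k=\lceil2d/\delta\rceil$ layers, each a single copy with $\sigma=1$, in front of $\Pi$. The corresponding matrix $H$ has order $n=O(d)$. The potentials in layer $j\le k$ are $\pm6^{-j}/120$. By (2.3), all later potentials are at most $6^{-k}/120$ in absolute value.

Let $\pi^0$ agree with $\pi$ up to layer $k$ and vanish afterwards. Form $X^0$ from $x^0=(N^T\pi^0)_+$ by using the weights (3.2), divided by $\Lambda$. This matrix is computable in NC, and

$$\|X^0-X(H)\|_\infty\le\varepsilon:=\frac{6^{-k}}{60\Lambda}.$$

The designated entry of $X(H)$ is zero if the word is rejected and at least $6^{-d}\varepsilon$ if it is accepted. Since $\varepsilon^\delta\le6^{-2d}$, we have $n^\gamma\varepsilon^{1+\delta}<6^{-d}\varepsilon/2$ for all but finitely many words. Hence $X^1$ decides a P-complete language in NC. □

*Remark 4.1.* For $H\in\mathcal H$, some optimal solution of (3.1) can be found in NC. A zero-cost assignment corresponds to a path in a layered graph whose nodes record, row by row, which columns of the band are already taken. Each layer has a bounded number of nodes.

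## 5. Digits and parallel time.

Theorem 4.1 uses many digits of the solution. We now show that this is unavoidable unless P $\subseteq$ RNC, and we compare the limits of the two central paths.

**THEOREM 5.1.** *For the assignment problem (3.1), with no restriction on the bandwidth, the following hold:*

*(i) Let a circuit of two-input NAND gates with $S\ge2$ nodes be given, together with its input values and a bound $d$ on its depth, $1\le d\le S$. One can construct in logarithmic space an admissible $H$ such that $O(d\log S)$ digits of $X(H)$ determine the output of the circuit.*

*(ii) For admissible $H$ of order $n$, $k$ digits of $X(H)$ can be computed in randomized parallel time $k\,\mathrm{polylog}(nk)$.*

*(iii) For admissible $H$ of order $n$, $k$ digits of the analytic center of the optimal face can be computed in randomized parallel time $\mathrm{polylog}(nk)$.*

The proof uses three known results.

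(a) A minimum-weight perfect matching with polynomially bounded integer weights can be found in RNC [12, 21]. By splitting edges into unit edges and applying the usual reduction to matching, this extends to integer transportation problems with separable convex costs, provided that the marginals, bounds and cost increments are polynomially bounded integers. Shortest paths and rational linear systems are in NC [11].

(b) Suppose that $A$ is totally unimodular with $m$ columns and that $b$ is integral. Every integer minimizer of a separable convex function over $\{x\ge0:Ax=b\}$ is within $\infty$-distance $m$ of a real minimizer [9].

(c) Let $\phi(x)=-\sum_i\ln x_i$ be restricted to an affine space on which it has a minimizer $x^a$, and let $\lambda$ be its Newton decrement at $x$. Then $\lambda-\ln(1+\lambda)\le\phi(x)-\phi(x^a)$. If $\lambda<1$, then $|x_i-x_i^a|\le x_i\lambda/(1-\lambda)$ for all $i$, and a full Newton step leads to a decrement of at most $(\lambda/(1-\lambda))^2$ [22, Section 4.1].

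*Proof.* For (i), represent true and false by $+1$ and $-1$. A tree of copies produces from the input 1 the values of the circuit inputs, and the value $+1$ for each gate. We then perform $d$ rounds. In each round, trees of copies of depth $O(\log S)$ distribute the current values. Every circuit input is doubled, and every gate with operands $a,b$ receives the value

$$|a-b|-(a+b)=-2\min\{a,b\}.$$

After round $j$, all values are $\pm2^j$, and every gate of depth at most $j$ has the correct sign. The program has polynomial size and depth $d'=O(d\log S)$. By Theorem 3.1, one entry of $X(H)$ is zero or at least $6^{-d'}/(60\Lambda)$, according to the output.

For (ii) and (iii), first use (a) to find the $m$ positions that occur in some optimal assignment. In these coordinates the optimal face is $\mathcal F=\{x\ge0:Ax=e\}$, where $A$ is the incidence matrix of a bipartite graph. We repeat each randomized call in parallel often enough to make the total failure probability small.

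We now prove (ii). Let $y^j$ denote an integer minimizer of $\|y\|_2^2$ over $2^j\mathcal F$. Any optimal assignment serves as $y^0$. By (b), $\|y^j-2^jX(H)\|_\infty\le m$, so it suffices to reach $j=k+\lceil\log_2m\rceil$. Moreover, $y^{j+1}=2y^j+\zeta$ with $\|\zeta\|_\infty\le3m$.

Increasing $y_i^j$ by one changes the objective by $2y_i^j+1$. Decreasing it, which is possible when $y^j_i>0$, changes the objective by $1-2y_i^j$. By optimality, the residual graph with these lengths has no negative cycle. Shortest paths therefore yield an integer vector $\pi$ such that $r=2y^j-A^T\pi$ satisfies $r\ge-e$, and $r_i\le1$ whenever $y^j_i>0$. The vector $\zeta$ is found by minimizing

$$\|\zeta\|_2^2+2r^T\zeta\quad\text{subject to}\quad A\zeta=0,\ \ \zeta\ge-2y^j,\ \ \|\zeta\|_\infty\le3m,\ \ \zeta\text{ integral}.$$

For feasible $\zeta$, every term $r_i\zeta_i$ is at least $-3m$, because $r_i>1$ implies $y_i^j=0$ and $\zeta_i\ge0$. At a minimizer, $r^T\zeta\le0$. Hence $\zeta_i=0$ whenever $r_i>3m^2$. After these variables and the redundant bounds are deleted, all data are polynomially bounded, and (a) applies. Each stage thus takes time $\mathrm{polylog}(nk)$.

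Finally we prove (iii). The analytic center $x^a$ minimizes $\phi$ over $\mathcal F$. Its optimality condition gives $\sum_ix_i/x_i^a=m$ for all $x\in\mathcal F$. Each coordinate equals 1 at some point of $\mathcal F$, so $x^a\ge e/m$.

Put $K=1000m^2$, and consider the integer points $y\in K\mathcal F$ with $y\ge(K/m)e$. By total unimodularity, one of them is a rounding of $Kx^a$, and it satisfies $\phi(y/K)\le\phi(x^a)+m^2/K$. Replace the increments $-\ln(1+1/j)$ of $-\ln$ by $-\lfloor K^2/j\rfloor/K^2$, for $K/m\le j<K$. This preserves convexity and changes $\phi(y/K)$ by at most $2m^2/K$. By (a) we can minimize the modified function, and we obtain $x\in\mathcal F$ with

$$\phi(x)-\phi(x^a)\le5m^2/K=1/200.$$

By (c), the decrement at $x$ is below $1/4$, and $O(\log(k+1))$ Newton steps give $k$ digits. All iterates are at least $3e/(4m)$. After each step we may therefore round the coordinates outside a spanning forest to $O(k+\log m)$ bits and recompute the others from $Ax=e$, while changing the decrement by less than $2^{-k-4}$. Each step is then in NC. □

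## 6. Rate of convergence.

We turn to a bound that does not depend on any complexity hypothesis. Define

$$s_0(t)=t,\qquad s_k(t)=|2s_{k-1}(t)-1|,\qquad t\in[0,1].$$

The function $s_k$ takes values in $[0,1]$ and has $2^k$ linear pieces, each of length $2^{-k}$ and slope $\pm2^k$. One step of this recursion is performed by the three layers

$$(h,y)\ \mapsto\ (h,\,y,\,y-h)\ \mapsto\ (h,\,2y-h)\ \mapsto\ (h,\,|2y-h|). \tag{6.1}$$

Let $D_K$ be the graph obtained from $K$ repetitions of (6.1). It has $n=18K+4$ nodes, at most 8 in each layer. In this section, $x(t)$ is its least 2-norm flow for the inputs $(1,t)$. An optimal solution of the underlying linear program is trivial to write down: send both supplies through the shunts of layer 0.

**DEFINITION 6.1.** *A rational method of degree $\Delta\ge1$ maintains a finite list of real numbers, which initially consists of $t$ and arbitrary constants. In each iteration it selects a rational map that is defined at the current list and applies it to the list. The components of the map are ratios of real polynomials of degree at most $\Delta$ with a common denominator. The method has $B$ choices if, for each history of earlier selections, at most $B$ maps are available; the rule that selects among them is arbitrary. It has $B$ tests if each selection is determined by the history and the signs of at most $B$ entries specified by that history.*

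*Remark 6.1.* By Cramer's rule, a Newton step for the equations of a classical or regularized central path has degree $O(n)$. A ratio test selects one of $O(n)$ indices, and a backtracking search selects one of its trial steps. Algorithm 3.1 of [31] is therefore a rational method with polynomial degree and polynomially many choices, if its start is independent of $t$ and a search with more than polynomially many trials is counted as several iterations. Its regularization weight is kept as a separate entry. Full-step active-set iterations have degree 1 and $O(n)$ tests.

**LEMMA 6.1.** *Let $k,\Delta\ge1$, and let $R$ be a ratio of real polynomials of degree at most $\Delta$. The set of $t\in[0,1]$ with $|R(t)-s_k(t)|\le2^{-k}$ has measure at most $40\Delta\,2^{-k}$.*

*Proof.* Put $M=2^k$. Cut $[0,1]$ at the poles of $R$ and at the isolated solutions of $R'=\pm M/2$. There are at most $5\Delta$ cuts. On each resulting interval, either $|R'|\ge M/2$ throughout or $|R'|\le M/2$ throughout.

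On an interval of the first kind, $R$ is monotone and lies in $[-1/2,3/2]$ on a set of measure at most $4/M$. Cut the intervals of the second kind again at the breakpoints of $s_k$. This leaves at most $5\Delta+M$ pieces. On each piece, $R-s_k$ is monotone with derivative at least $M/2$ in absolute value, so $|R-s_k|\le1/M$ on a set of measure at most $4/M^2$. The total is at most

$$\frac{4(5\Delta+1)}{M}+\frac{4(5\Delta+M)}{M^2}\le\frac{40\Delta}{M}.\qquad\square$$

**THEOREM 6.1.** *Let $1\le k\le K$. Suppose that for every $t\in[0,1]$, a rational method of degree $\Delta$ holds $9k+6$ digits of $x(t)$ in designated entries after $T$ iterations.*

*(i) If the method has $B$ choices, then $T\log_2(B\Delta)\ge k-6$.*

*(ii) If it has $B\ge1$ tests, then $T\log_2(5B)+T^2\log_2\Delta\ge k-6$.*

*On the other hand, the gradient iteration*

$$\pi^0=0,\qquad \pi^{j+1}=\pi^j-\frac1{960}\big(N(N^T\pi^j)_+-b\big) \tag{6.2}$$

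*on $D_K$, with $b=b(1,t)$, satisfies $\|(N^T\pi^j)_+-x(t)\|_2\le(47/48)^j$ for all $K$, $j$ and $t\in[0,1]$.*

*Proof.* Fix a history of $j$ selections. By homogenizing the selected maps and composing them, we see that the entries of the list are ratios of polynomials in $t$ of degree at most $\Delta^j$. They have a common denominator, which is nonzero at every $t$ that produces this history.

By Theorem 2.1, one arc of $D_K$ carries $s_k(t)/(60\cdot216^k)$. Multiply the method's estimate for this arc by $60\cdot216^k$. The result is within $60\cdot216^k\,2^{-9k-6}\le2^{-k}$ of $s_k(t)$. If $J$ histories of length $T$ occur, then $[0,1]$ is covered by $J$ sets of the kind in Lemma 6.1. Hence

$$J\Delta^T\ge2^k/40\ge2^{k-6}. \tag{6.3}$$

In case (i), $J\le B^T$, and the result follows.

In case (ii), the selection after a history of length $j$ is determined by the signs of $B+1$ polynomials of degree at most $\Delta^j$. These have at most $2(B+1)\Delta^j+1\le5B\Delta^j$ sign patterns on the real line. Thus $J\le(5B)^T\Delta^{T(T-1)/2}$, and (6.3) gives (ii).

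The iteration (6.2) is the gradient method for $\psi(\pi)=\frac12\|(N^T\pi)_+\|_2^2-b^T\pi$. The potentials (2.2) minimize $\psi$. Since all degrees are at most 480, we have $\|N\|_2^2\le960$, and $\nabla\psi$ is 960-Lipschitz.

Exchanging $v^+$ with $v^-$ for all $v$ and reversing all arcs leaves the graph unchanged and negates $b$. The iterates therefore stay in the subspace $\pi(v^-)=-\pi(v^+)$. On this subspace the shunts alone make $\psi$ strongly convex with modulus 20. Each step thus reduces the distance to the minimizer $\pi$ by the factor $1-20/960=47/48$. Finally, (2.3) gives

$$\|\pi\|_2^2\le\frac{8}{120^2}\sum_{j\ge0}9^{-j}=\frac1{1600},$$

so $\|N\|_2\|\pi\|_2<1$. □

With $B$ and $\Delta$ polynomial in $n$, part (i) gives $T=\Omega(k/\log n)$. So does part (ii) when $\Delta=1$. In general, part (ii) gives $T=\Omega(\sqrt{k/\log n})$. The theorem does not exclude superlinear convergence in the limit on a fixed instance. It restricts the work needed for the first $\Theta(n)$ digits.

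## 7. Tikhonov trajectory.

The real input of a program can also be supplied through the parameter $\mu$ in (1.2). Regularization paths and parametric quadratic flows with exponentially many pieces are known [5, 13, 17], but those examples use coefficients of widely varying magnitude. The next result needs only lengths 0 and 1. By a shortest path problem we mean (1.1) with $A=N$ and one unit of supply and demand.

**THEOREM 7.1.** *For shortest path problems with 0–1 lengths, let $x^\mu$ be the solution of (1.2).*

*(i) For each $k\ge1$ there is an instance with $O(k)$ arcs and an arc $a$ such that $x_a^\mu$ vanishes for exactly $2^{k-1}$ values of $\mu>0$.*

*(ii) Given an instance and an arc $a$, it is NP-hard to decide whether $x_a^\mu>0$ for some $\mu>0$.*

*Proof.* Let a program compute $f(h,y)$. Precede it by a fixed program that computes a positive multiple of $(h,y)=(t_1+t_2,\,122t_2)$. Give all arcs of the resulting graph length 0, and add two arcs $u_1^+\to u_2^+$ and $u_2^-\to u_1^-$ of length 1. The source is $u_1^+$ and the sink is $u_1^-$.

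Send $\tau=(1-60/\mu)_+/122$ along each new arc. On the other arcs use the flow of Theorem 2.1 for the inputs $(1-\tau,\tau)$. This is a unit flow from source to sink. The potential drops by $(1-2\tau)/120$ along each new arc, and

$$\tau=\Big(\frac{1-2\tau}{120}-\frac1{2\mu}\Big)_+.$$

By Lemma 2.1 with $g=c/(2\mu)$, this flow is $x^\mu$. Hence some arc $a$ carries a fixed positive multiple of

$$f\big(1,(1-60/\mu)_+\big)_+,$$

where the second argument ranges over $[0,1)$.

For (i), use (6.1) to obtain $f(1,y)=s_k(y)$. Its zeros are the odd multiples of $2^{-k}$.

For (ii), take a formula in conjunctive normal form with $k$ variables. Give the $j$th variable the value $2s_{j-1}(y)-1$, and give its negation the opposite value. Every sign vector of these $k$ values occurs, since each of the two branches of $y\mapsto|2y-1|$ maps onto $[0,1]$. Let $f(1,y)$ be the minimum, over the clauses, of the largest value of a literal in the clause. Then $f(1,y)>0$ for some $y\in[0,1)$ if and only if the formula is satisfiable. A positive multiple of $f$ has a program of polynomial size, obtained from (6.1) and (2.1) by the rounds used in the proof of Theorem 5.1(i). □

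## 8. Conclusions.

We have shown that least 2-norm flows in unweighted graphs carry out piecewise linear computations exactly. As a result, the regularized central path and the classical central path have limits of different parallel complexity on banded 0–1 assignment problems, unless P $\subseteq$ RNC. The hard instances have no large coefficients, and an exact regularization parameter is known for them. The difficulty comes from the choice of the least 2-norm solution itself.

These are worst-case results at high accuracy. By Theorem 5.1(ii), polylogarithmically many digits remain easy, and the constant bandwidth in Theorem 4.1 is very large.

Several questions remain. What is the smallest bandwidth for which the problem is P-complete? Does hardness persist when the zero costs form a planar graph? Is the maximum-entropy solution, whose positive entries can be exponentially small, as easy as the analytic center or as hard as the least 2-norm solution?
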